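# On Exact Nonnegative Factorization of Eckart–Young Approximations Beyond Soules Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V\in\mathbb R^{n,n}$ be nonnegative and positive semidefinite, with eigenvalues $d_1\ge\dots\ge d_n$ and orthonormal eigenvectors $u_1,\dots,u_n$, where $u_1$ is positive. Catral, Han, Neumann, and Plemmons proved that if the $u_k$ form a Soules basis, then the best rank $r$ approximation $B_r$ to $V$ has a nonnegative factorization of inner dimension $r$.

We allow an arbitrary basis with $u_1>0$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be any sequence for which all partial sums of $\sum\lambda_ku_ku_k^T$ are nonnegative. We show that $B_r=WW^T$, with $W\ge0$ having $r$ columns, whenever $d_r>0$ and $d_k/d_{k+1}\ge(\lambda_k/\lambda_{k+1})^p$ for $k<r$. If $\lambda_1/\lambda_r\le1+\varepsilon\le1.0001$, one may take $p=2+70\sqrt\varepsilon$, **independently of $n$ and $r$**, and the constant 2 is **best possible**. For arbitrary $\lambda$, one may take $p=O(\log(3/\omega))$, where $\omega$ is the least squared entry of $u_1$. Soules bases correspond to constant $\lambda$.

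In particular, if all the Eckart–Young approximations to such a $V$ are nonnegative, then all those to $V^p$ have exact symmetric nonnegative factorizations, for $p$ of order $\log(3/\omega)$. No spectral gap is required.

## 1 Introduction

For a nonnegative matrix $V\in\mathbb R^{n,n}$, the *nonnegative matrix factorization* (NNMF) problem of inner dimension $r$ is

$$\min\ \|V-WH\|_F^2\quad\text{subject to}\quad W\in\mathbb R^{n,r},\ H\in\mathbb R^{r,n},\ W\ge0,\ H\ge0. \tag{1.1}$$

Inequalities and absolute values of matrices are always taken entrywise. Powers are ordinary matrix powers. Throughout, $V$ is symmetric, with a fixed spectral decomposition

$$V=\sum_{k=1}^n d_ku_ku_k^T,\qquad d_1\ge\dots\ge d_n\ge0,\qquad u_1>0 .$$

We assume that $1\le r\le\operatorname{rank}(V)$, and we write

$$B_r=\sum_{k=1}^r d_ku_ku_k^T,\qquad P_r=\sum_{k=1}^r u_ku_k^T,\qquad \omega=\min_x u_1(x)^2 .$$

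**LEMMA 1.1** (Eckart–Young) *The matrix $B_r$ minimizes $\|V-B\|_F^2$ over all $B$ of rank at most $r$. The minimum is $\sum_{k>r}d_k^2$, and the minimizer is unique if $d_r>d_{r+1}$.*

Call $B_r$ *exactly factorable* if $B_r=WW^T$ for a nonnegative $W\in\mathbb R^{n,r}$. In that case $(W,W^T)$ solves (1.1) and attains the unconstrained minimum. If also $d_r>d_{r+1}$, then every solution has the product $B_r$.

The vectors $u_k$ form a *Soules basis* [11, 4] when $P_k\ge0$ for all $k$. Catral, Han, Neumann, and Plemmons [1, Theorem 5.2] showed that $B_r$ then has a nonnegative factorization of inner dimension $r$. Shaked-Monderer [9] strengthened this to exact factorability in the above sense, and Chen, Han, and Neumann [2] studied biorthogonal analogues of Soules bases. The Soules hypothesis is rigid: up to signs and ordering, the basis is determined by $u_1$ and a binary tree [4].

For general eigenvectors there is a row sum criterion of So and Xu [10, Theorem 2.5], but it needs a dominant leading eigenvalue. When $u_1$ is constant and $r\ge2$, it can apply to $B_r$ only if $d_2+\dots+d_r\le d_1/(r-1)$.

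This leaves two questions. The second is a form of the problem posed at the end of [1].

**Question 1.** *If the $P_k$ have small negative entries, how much decay of the eigenvalues restores exact factorability?*

**Question 2.** *For all the $B_r$ to have nonnegative factorizations, they must all be nonnegative. How far is this condition from being sufficient?*

We approach both through the following notion.

**DEFINITION 1.2** A sequence $\lambda_1\ge\dots\ge\lambda_r>0$ is *admissible* if

$$A_k:=\sum_{j=1}^k\lambda_ju_ju_j^T\ \ge\ 0\qquad\text{for }k=1,\dots,r .$$

Every basis with $u_1>0$ has admissible sequences, since $\lambda_1$ may be taken large. For a Soules basis the constant sequence is admissible. We compare the eigenvalues of $V$ with an admissible sequence by the condition

$$\frac{d_k}{d_{k+1}}\ \ge\ \Big(\frac{\lambda_k}{\lambda_{k+1}}\Big)^{p},\qquad 1\le k<r. \tag{1.2}$$

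For constant $\lambda$, this is no restriction on $V$. We prove that (1.2) implies exact factorability of $B_r$ in each of two cases:

* $\lambda_1/\lambda_r\le1+\varepsilon$, with $0<\varepsilon\le10^{-4}$, and $p\ge2+70\sqrt\varepsilon$ (Theorem 3.3);
* $\lambda$ is any admissible sequence, and $p\ge6\cdot10^4\ln(3/\omega)$ (Corollary 4.2).

Each statement contains the theorems of [1] and [9]. The constant 2 cannot be lowered, even if $H\ne W^T$ is allowed. The other constants have not been optimized.

Several of the ideas have antecedents. Lemma 3.1 is a stable form of the block structure of nonnegative idempotents [5]. It is also a self-adjoint relative of Zippin's theorem [12] on projections of norm close to one in $\ell_1^n$, although we prove it directly. We use Löwdin's symmetric orthogonalization [8] and the direct rotation between subspaces [3]. That powers can reconcile different notions of rank was shown for tropical matrices by Izhakian and Merlet [7]. Exponents which guarantee only entrywise nonnegativity of powers are studied in [6].

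Section 2 collects the entrywise inequalities that an admissible sequence provides. Section 3 treats nearly constant sequences and Question 1. Section 4 treats arbitrary sequences, and Section 5 applies the results to Question 2.

## 2 Initial Analysis Using Admissible Sequences

From now on $\lambda$ is admissible.

**LEMMA 2.1** *If $s_k/\lambda_k$ is nonnegative and nonincreasing for $1\le k\le r$, then $\sum_{k\le r}s_ku_ku_k^T\ge0$.*

**Proof:** Put $\sigma_k=s_k/\lambda_k$ and $\sigma_{r+1}=0$. The matrix equals $\sum_k(\sigma_k-\sigma_{k+1})A_k$. □

For the rest of this section and in Section 3, assume that

$$\lambda_1/\lambda_r\le1+\varepsilon,\qquad 0<\varepsilon\le10^{-4}. \tag{2.1}$$

Set $t_k=\lambda_k/\lambda_r\in[1,1+\varepsilon]$ and

$$P=P_r,\qquad T=\sum_{k\le r}t_ku_ku_k^T,\qquad N=T-P .$$

**LEMMA 2.2** *(i) $T\ge0$, $N\ge0$, and $N^2\le3\varepsilon N$.*

*(ii) Let $0\le\beta\le3$ and $b\ge1+1.01\beta$. Suppose that $f_k>0$ and that $f_k/\lambda_k^b$ is nonincreasing. Then $F=\sum_{k\le r}f_ku_ku_k^T$ satisfies $F\ge0$ and $F(I-\beta N)\ge0$.*

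**Proof:** (i) We have $T=A_r/\lambda_r\ge0$. The functions

$$\frac{t-1}{t}\qquad\text{and}\qquad\frac{3\varepsilon(t-1)-(t-1)^2}{t}$$

vanish at $t=1$. Their derivatives, $1/t^2$ and $(3\varepsilon+1-t^2)/t^2$, are nonnegative on $[1,1+\varepsilon]$. Now apply Lemma 2.1.

(ii) On $[1,1+\varepsilon]$ we have $(b-1)(1-\beta(t-1))\ge\beta t$. Hence both $t^{b-1}$ and $t^{b-1}(1-\beta(t-1))$ are positive and nondecreasing there. Multiply their values at $t_k$ by $f_k/\lambda_k^b$ and apply Lemma 2.1. □

We shall also use the expansion

$$(1+x)^{-1/2}=1+\sum_{j\ge1}c_jx^j\quad(|x|<1),\qquad c_1=-\tfrac12,\quad |c_j|\le\tfrac12 . \tag{2.2}$$

## 3 The Nearly Constant Case

A nonnegative orthogonal projection of rank $r$ is a sum of $r$ rank one blocks with disjoint supports. We first show that $T$ retains $r$ such blocks, with errors that do not depend on $n$ or $r$. Put

$$\alpha=11\sqrt\varepsilon\le0.11 .$$

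**LEMMA 3.1** *There is a nonnegative $Y\in\mathbb R^{n,r}$, whose columns are unit vectors with disjoint supports, such that*

$$TY\ge(1-\alpha)Y\qquad\text{and}\qquad T^2\ge(1-2\alpha)^2\,YY^T. \tag{3.1}$$

**Proof:** Give $\{1,\dots,n\}$ the probability measure $\mu(x)=u_1(x)^2$. Integrals and $L^1$ norms of functions refer to $\mu$. Let $\mathcal E$ be the $r$-dimensional space spanned by the functions $u_k/u_1$, $k\le r$, and define

$$\kappa_x(y)=\frac{T_{xy}}{t_1u_1(x)u_1(y)} .$$

Each $\kappa_x$ is a probability density belonging to $\mathcal E$. Since $T=P+N$, $N\ge0$, and $Nu_1=(t_1-1)u_1$, we have

$$\Big|\int\kappa_xv-v(x)\Big|\le2\varepsilon\|v\|_\infty\qquad(v\in\mathcal E). \tag{3.2}$$

Call a nonempty set $C$ a *cell* if

$$\int_C\kappa_x\ge1-\alpha\quad\text{and}\quad\|\kappa_x-\kappa_y\|_1\le2\alpha\qquad\text{for all }x,y\in C. \tag{3.3}$$

Suppose that $C_1,\dots,C_j$ are disjoint cells, with $0\le j<r$. We construct one more. The space

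$$\mathcal E'=\Big\{v\in\mathcal E:\int_{C_i}v=0\text{ for }i\le j\Big\}$$

is nonzero, and we need two facts about it.

First, by (3.2) and (3.3), a function $v\in\mathcal E'$ varies by at most $(2\alpha+4\varepsilon)\|v\|_\infty$ on each $C_i$. Its mean on $C_i$ is zero, so

$$|v|\le\tfrac14\|v\|_\infty\quad\text{on }C_1\cup\dots\cup C_j. \tag{3.4}$$

Second, choose $x_l\in C_l$ and put $\Gamma_{il}=\int_{C_i}\kappa_{x_l}$. The column sums of $|I-\Gamma|$ are at most $2\alpha\le1/4$, so $\Gamma^{-1}$ has norm at most $4/3$ on $\ell_1^j$. Subtracting a combination of the $\kappa_{x_l}$, we find for each $w\in\mathcal E$ a function $w'\in\mathcal E'$ with

$$\|w-w'\|_1\le\frac43\sum_{i\le j}\Big|\int_{C_i}w\Big|. \tag{3.5}$$

Among all $v\in\mathcal E'$ with $\|v\|_\infty=1$, choose one for which $s=\|v\|_1$ is least. Fix its sign so that $v(x_0)=1$ for some $x_0$. By minimality,

$$\|w\|_\infty\le\|w\|_1/s\qquad(w\in\mathcal E'). \tag{3.6}$$

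Let $g=|v|/s$, which is a probability density, and put

$$\eta_x=\int\kappa_x(1-v)\ \le\ 1-v(x)+2\varepsilon .$$

We claim that for every $x$,

$$\|\kappa_x-g\|_1\le10\eta_x. \tag{3.7}$$

Write $\eta=\eta_x$. By (3.4), the mass of $\kappa_x$ on the existing cells is at most $4\eta/3$. By (3.5), there is a $w\in\mathcal E'$ with $\|\kappa_x-w\|_1\le2\eta$, and (3.6) gives $w\le(1+2\eta)/s$. Therefore

$$h=\min\Big\{\frac{\kappa_x}{1+2\eta},\frac1s\Big\}\qquad\text{satisfies}\qquad\int h\ge\frac{1-2\eta}{1+2\eta}\ge1-4\eta .$$

The function $h\max\{v,0\}$ lies below both $\kappa_x$ and $g$. Its integral is at least $\int h-\int\kappa_x(1-v)\ge1-5\eta$. This proves (3.7).

Now let $C=\{x:v(x)\ge1-\sqrt\varepsilon\}$. It contains $x_0$, and by (3.4) it misses the existing cells. For $x,y\in C$, (3.7) gives

$$\|\kappa_x-\kappa_y\|_1\le20(\sqrt\varepsilon+2\varepsilon)\le2\alpha .$$

Since $\eta_{x_0}\le2\varepsilon$, the mass of $\kappa_{x_0}$ outside $C$ is at most $2\sqrt\varepsilon$. For $x\in C$, the mass of $\kappa_x$ outside $C$ is therefore at most

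$$2\sqrt\varepsilon+\tfrac12\|\kappa_x-\kappa_{x_0}\|_1\le7\sqrt\varepsilon+20\varepsilon\le\alpha .$$

Thus $C$ is a cell, and by induction there are $r$ disjoint cells.

Let the $i$-th column of $Y$ equal $u_1/\sqrt{\mu(C_i)}$ on $C_i$ and zero elsewhere. The first inequality in (3.1) follows from (3.3) and $t_1\ge1$. For $x,y\in C_i$, (3.3) gives $\int_{C_i}\min\{\kappa_x,\kappa_y\}\ge1-2\alpha$. By the Cauchy–Schwarz inequality,

$$\frac{(T^2)_{xy}}{t_1^2u_1(x)u_1(y)}=\int\kappa_x\kappa_y\ \ge\ \frac{(1-2\alpha)^2}{\mu(C_i)} .$$

This is the second inequality. □

We next orthogonalize the projections of the columns of $Y$. A norm estimate would not suffice for an exact factorization, so we bound the correction entry by entry in terms of $N$.

**LEMMA 3.2** *There are $S,Z\in\mathbb R^{n,r}$, with $Z\ge0$, such that $PS$ has orthonormal columns and*

$$S\ge(I-34\sqrt\varepsilon\,N)Z,\qquad |S|\le(I+2N)Z. \tag{3.8}$$

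**Proof:** Each column $y_i$ of $Y$ satisfies $y_i^TPy_i\ge1-\alpha-\varepsilon$. Let $Z$ have the columns $z_i=y_i/(y_i^TPy_i)^{1/2}$, and write

$$Z^TPZ=I+E,\qquad M=Z^TNZ .$$

Then $E$ has zero diagonal, $M\ge0$, and $\|M\|_2\le2\varepsilon$.

Since $P\ge-N$, we have $E\ge-M$. For an upper bound, note that the vectors $Tz_i-(1-\alpha)z_i$ are nonnegative, and that $z_i^Tz_j=0$ for $i\ne j$. Taking inner products gives

$$0\le z_i^T\big(T^2-2(1-\alpha)T\big)z_j=z_i^T\big(-(1-2\alpha)P+2\alpha N+N^2\big)z_j\qquad(i\ne j).$$

By Lemma 2.2(i), $(1-2\alpha)E\le(2\alpha+3\varepsilon)M$. Hence

$$E\le3\alpha M\qquad\text{and}\qquad|E|\le M. \tag{3.9}$$

Also $T^2N=N+2N^2+N^3\le(1+3\varepsilon)^2N$, so (3.1) yields

$$ZZ^TN\le\frac{(1+3\varepsilon)^2}{(1-2\alpha)^2(1-\alpha-\varepsilon)}\,N\le2N .$$

Consequently, for $j\ge1$,

$$ZM^j=(ZZ^TN)^jZ\le(2N)^jZ\le2(6\varepsilon)^{j-1}NZ. \tag{3.10}$$

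Set $S=Z(I+E)^{-1/2}$, so that $S^TPS=I$. Since $\|E\|_2\le\|M\|_2<1$, we may use (2.2). By (3.9) and (3.10),

$$\big|S-Z+\tfrac12ZE\big|\le\sum_{j\ge2}(6\varepsilon)^{j-1}NZ\le7\varepsilon NZ .$$

The same two displays give $\frac12ZE\le3\alpha NZ$ and $\frac12|ZE|\le NZ$. As $3\alpha+7\varepsilon\le34\sqrt\varepsilon$, we obtain (3.8). □

**THEOREM 3.3** *Let $\lambda$ be admissible, with $\lambda_1/\lambda_r\le1+\varepsilon$ and $0<\varepsilon\le10^{-4}$. If* (1.2) *holds for some*

$$p\ge2+70\sqrt\varepsilon ,$$

*then $B_r$ is exactly factorable.*

**Proof:** Apply Lemma 2.2(ii) with $f_k=\sqrt{d_k}$, $b=p/2$, and $\beta=34\sqrt\varepsilon$. Then $F=B_r^{1/2}\ge0$, and by (3.8),

$$W:=FS\ \ge\ F(I-\beta N)Z\ \ge\ 0 .$$

The $r$ columns of $PS$ form an orthonormal basis of the range of $P$. Hence $WW^T=F(PS)(PS)^TF=FPF=B_r$. □

This gives an answer to Question 1.

**COROLLARY 3.4** *Suppose that $P_k\ge-\varepsilon u_1u_1^T$ for $k=1,\dots,r$, where $0\le\varepsilon\le10^{-4}$. If*

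$$d_1\ge(1+\varepsilon)^{2+70\sqrt\varepsilon}\,d_2 ,$$

*and in particular if $d_1\ge(1+3\varepsilon)d_2$, then $B_1,\dots,B_r$ are exactly factorable.*

**Proof:** The sequence $(1+\varepsilon,1,\dots,1)$ and its initial segments are admissible, so Theorem 3.3 applies when $\varepsilon>0$. When $\varepsilon=0$, condition (1.2) holds for every $p$, and we apply the theorem with $10^{-4}$ in place of $\varepsilon$. □

The case $\varepsilon=0$ gives the results of [1] and [9]. For $\varepsilon>0$, the hypothesis on the $P_k$ holds in a neighborhood of every Soules matrix in the orthogonal group.

The next example shows that the constant 2 cannot be lowered in Theorem 3.3 or in Corollary 3.4.

**EXAMPLE 1** *Let $0<p<2$. For all sufficiently small $\delta>0$, there are orthonormal $u_1,u_2,u_3\in\mathbb R^9$, with $u_1>0$, such that $\lambda=(1+3\delta,1,1)$ is admissible, while $B=\sum_{k\le3}\lambda_k^pu_ku_k^T$ has no nonnegative factorization $WH$ of inner dimension 3.*

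Fix $0<\theta<1$ and $\gamma>0$ with $p(1+\gamma)<2\theta$. For the six orderings $(i,j,l)$ of $\{1,2,3\}$, put

$$a_{ij}=e_i+\gamma e_l-\theta\delta e_j\in\mathbb R^3 .$$

Let $R=(I-\delta^2\sum a_{ij}a_{ij}^T)^{1/2}=I+O(\delta^2)$. Let $L\in\mathbb R^{9,3}$ consist of the three rows of $R$, followed by the six rows $\delta a_{ij}^T$. Then $L^TL=I$. Define

$$u_1=\tfrac1{\sqrt3}L(1,1,1)^T,\qquad u_2=\tfrac1{\sqrt6}L(1,1,-2)^T,\qquad u_3=\tfrac1{\sqrt2}L(1,-1,0)^T .$$

For small $\delta$ we have $u_1>0$.

We first check admissibility. With $J$ the all-ones matrix, $A_k=L(\Pi_k+\delta J)L^T$, where each $\Pi_k$ is a fixed projection with entries in $[0,1]$ and positive diagonal. Let $a,a'$ be chosen among the columns of $R$ and the vectors $a_{ij}$. As $\delta\to0$, the quantity $a^T(\Pi_k+\delta J)a'$ has a nonnegative limit. If this limit is zero, the limits of $a$ and $a'$ have disjoint supports, so at most one of the two vectors is an $a_{ij}$. The quantity is then at least $(1-\theta)\delta-O(\delta^2)$. Thus $A_k\ge0$ for small $\delta$.

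Now suppose that $B=WH$, with nonnegative factors of inner dimension 3, along a sequence $\delta\to0$. We have $B=L\Phi^2L^T$, where

$$\Phi=(I+\delta J)^{p/2}=I+\tfrac{p\delta}2J+O(\delta^2).$$

Since $B$ has rank 3, $W=L\Phi X$ and $H^T=L\Phi X^{-T}$ for an invertible $X$.

The leading $3\times3$ block of $B$ is $I+O(\delta)$, and it is a sum of three nonnegative matrices of rank at most one. Each diagonal entry receives at least $1/4$ from some term. No term can do this for two diagonal entries, because the product of its two corresponding off-diagonal entries is $O(\delta^2)$. After permuting and rescaling the terms, we may assume that $W_{ii}=1$ and $H_{ii}\ge1/4$ for $i\le3$. The leading block of $W$ is then $I+O(\delta)$. Hence $X=I+\Omega$ with $\Omega=O(\delta)$.

Nonnegativity of $W$ gives

$$0\le a_{ij}^T\Phi Xe_j=\Big(\frac{p(1+\gamma)}2-\theta\Big)\delta+\Omega_{ij}+\gamma\Omega_{lj}+O(\delta^2).$$

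Nonnegativity of $H$ gives the same six inequalities with $-\Omega^T$ in place of $\Omega$. On adding all twelve, the entries of $\Omega$ cancel, and we obtain

$$0\le6\big(p(1+\gamma)-2\theta\big)\delta+O(\delta^2).$$

This is impossible for small $\delta$. □

## 4 When the Admissible Sequence Is Arbitrary

We now drop assumption (2.1). Section 3 still applies to an initial segment of $\lambda$, and the remaining eigenvectors can be attached by a small rotation.

**THEOREM 4.1** *Let $\lambda$ be admissible, and let* (1.2) *hold with $p=10$. Suppose that for some $1\le m<r$,*

$$\lambda_1/\lambda_m\le1+10^{-4}\qquad\text{and}\qquad d_{m+1}\le(\omega/3)^5d_1 .$$

*Then $B_r$ is exactly factorable.*

**Proof:** Normalize so that $\lambda_1=d_1=1$, and put $f_k=\sqrt{d_k}$. Then $f_k/\lambda_k^5$ is nonincreasing. Apply Sections 2 and 3 to the first $m$ vectors, with $\varepsilon=10^{-4}$. Thus $P=P_m$, and $T,N,S,Z$ refer to this initial segment. Put

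$$K=A_m,\qquad F=B_m^{1/2},\qquad U=[u_{m+1},\dots,u_r].$$

We record three inequalities:

$$|P|\le2K^2,\qquad FK^4\le2F,\qquad FS\ge\tfrac12F|S|. \tag{4.1}$$

For the first, $|P|\le T+N\le T^2=K^2/\lambda_m^2$. The second follows from Lemma 2.1, since $(f_k/\lambda_k^5)(2\lambda_k^4-\lambda_k^8)$ is nonnegative and nonincreasing. For the third, (3.8) gives $2S-|S|\ge(I-3N)Z$, and Lemma 2.2(ii) applies with $b=5$ and $\beta=3$.

Let $X$ be any one of $K$, $F$, and $\sum_{k\le m}f_k\lambda_k^{-3}u_ku_k^T$. By Lemma 2.1, $X\ge0$. Since $X-u_1u_1^T$ is positive semidefinite, the diagonal entries of $X$ are at least $\omega$. Thus

$$X\ge\omega I. \tag{4.2}$$

For $m<k\le r$ we have $\lambda_ku_ku_k^T=A_k-A_{k-1}$, and so

$$\lambda_k|u_k||u_k|^T\le A_k+A_{k-1}\le\omega^{-1}X(A_k+A_{k-1})=2\omega^{-1}XK. \tag{4.3}$$

Let $G\ge0$ have the columns $(2f_k/\omega)|u_k|$, for $m<k\le r$. For these $k$, the inequality $d_k\le\lambda_k^{10}$ gives $d_k/\lambda_k\le d_k^{9/10}\le(\omega/3)^{9/2}$. Also $r\le n\le1/\omega$. Summing (4.3), we get

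$$GG^T\le\frac8{\omega^3}\Big(\sum_{m<k\le r}\frac{d_k}{\lambda_k}\Big)XK\le\frac1{16}XK .$$

In particular, $\|G\|_2^2\le1/16$. Put $\Delta=GG^T|P|$. The first and third choices of $X$, together with (4.1), give $\Delta\le K^4/8$ and $\Delta\le F/8$. The former implies $F\Delta^j\le4^{-j}F$. Hence

$$\sum_{j\ge1}|c_j|\,F\Delta^j\le\tfrac16F\qquad\text{and}\qquad\Delta\le\tfrac18F. \tag{4.4}$$

Now define

$$Q_1=(P-UG^TP)(I+PGG^TP)^{-1/2}PS,\qquad Q_2=(U+PG)(I+G^TPG)^{-1/2}.$$

Using $PU=0$, $U^TU=I$, and $S^TPS=I$, we find that $Q_1^TQ_1=I$, $Q_2^TQ_2=I$, and $Q_1^TQ_2=0$. The $r$ columns of $[Q_1,Q_2]$ therefore form an orthonormal basis of the range of $B_r$. Thus

$$W=B_r^{1/2}[Q_1,Q_2]$$

satisfies $WW^T=B_r$. It remains to show that both blocks of $W$ are nonnegative.

*The second block.* By the definition of $G$ and (4.2),

$$|B_r^{1/2}U|=\tfrac\omega2G\le\tfrac12FG. \tag{4.5}$$

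So $B_r^{1/2}(U+PG)$ lies between $\frac12FG$ and $\frac32FG$. We expand the inverse square root by (2.2), and use $G(G^T|P|G)^j=\Delta^jG$ and (4.4). This gives

$$B_r^{1/2}Q_2\ \ge\ \tfrac12FG-\tfrac32\sum_{j\ge1}|c_j|F\Delta^jG\ \ge\ \tfrac14FG\ \ge\ 0 .$$

*The first block.* By (2.2), $(I+PGG^TP)^{-1/2}PS=PS'$, where

$$S'=S+\sum_{j\ge1}c_j(GG^TP)^jS .$$

By (4.4), $F|S'-S|\le\frac16F|S|$. By (4.4) and (4.5),

$$|B_r^{1/2}UG^TPS'|\le\tfrac12\Delta|S'|\le\tfrac1{16}F|S'|\le\tfrac7{96}F|S| .$$

The last inequality in (4.1) now yields

$$B_r^{1/2}Q_1=FS'-B_r^{1/2}UG^TPS'\ \ge\ \Big(\frac12-\frac16-\frac7{96}\Big)F|S|\ \ge\ 0 .\qquad\square$$

The theorem does not ask for a gap at any particular index. The drop from $d_1$ to $d_{m+1}$ may be spread over all of the first $m$ ratios, and this is what makes the following consequence possible.

**COROLLARY 4.2** *Let $\lambda$ be any admissible sequence. If* (1.2) *holds for some*

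$$p\ge6\cdot10^4\ln(3/\omega),$$

*then $B_r$ is exactly factorable.*

**Proof:** Let $m\le r$ be the largest index with $\lambda_1/\lambda_m\le1+10^{-4}$. If $m=r$, use Theorem 3.3. Otherwise

$$d_{m+1}/d_1\le(1+10^{-4})^{-p}\le(\omega/3)^5 .$$

Since $p\ge10$, condition (1.2) also holds with exponent 10, and Theorem 4.1 applies. □

## 5 When All Eckart–Young Approximations Are Nonnegative

We return to Question 2. The obvious necessary condition becomes sufficient once $V$ is raised to a logarithmic power.

**THEOREM 5.1** *Let $V$ be positive semidefinite of rank $t$, with $u_1>0$, and suppose that $B_1,\dots,B_t$ are nonnegative. Let $p\ge6\cdot10^4\ln(3/\omega)$. Then for every $1\le r\le t$ there is a nonnegative $W_r\in\mathbb R^{n,r}$ such that*

$$W_rW_r^T=\sum_{k=1}^rd_k^pu_ku_k^T\qquad\text{and}\qquad\|V^p-W_rW_r^T\|_F^2=\sum_{k>r}d_k^{2p}.$$

*The pair $(W_r,W_r^T)$ solves the NNMF problem for $V^p$, and the optimal product is unique if $d_r>d_{r+1}$. For those $r$ with $d_1/d_r\le1+\varepsilon$, where $0<\varepsilon\le10^{-4}$, the same conclusions hold for every $p\ge2+70\sqrt\varepsilon$.*

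**Proof:** The sequence $\lambda_k=d_k$ is admissible, and $V^p\ge0$ by Lemma 2.1. The eigenvalues of $V^p$ satisfy (1.2) with equality. Apply Corollary 4.2, Theorem 3.3, and Lemma 1.1 to $V^p$. □

If $V$ is doubly stochastic and $u_1$ is the constant vector, then $\omega=1/n$. The exponent is then $O(\log n)$, however close $d_2$ is to $d_1$. The hypothesis on the intermediate approximations cannot be omitted, as the standard fooling set argument shows.

**EXAMPLE 2** Let $n$ be even, and let $V$ be the circulant matrix with $1/2$ on the diagonal and $1/4$ in the two cyclically adjacent positions. It is doubly stochastic and positive semidefinite, and its rank is $n-1$. Let $p$ be an integer with $1\le p<n/4$. Then $(V^p)_{ij}>0$ exactly when $i$ and $j$ are at cyclic distance at most $p$.

Suppose that a nonnegative rank one summand of $V^p$ is positive at both $(i,i+p)$ and $(j,j+p)$. It is then positive at $(i,j+p)$ and $(j,i+p)$ as well. Modulo $n$, the difference $j-i$ lies in both $[-2p,0]$ and $[0,2p]$, so $i=j$. Hence every nonnegative factorization of $V^p$ has inner dimension at least $n$. Nonnegativity of $B_{n-1}=V$ alone therefore cannot give an exponent of smaller order than $n$.

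**REMARK 5.2** There is a version for rectangular matrices. Suppose that all partial sums $M_r$ of a singular value decomposition $M=\sum_k\sigma_kv_ku_k^T$ are nonnegative, and that $u_1>0$. Then all $M_r^TM_r$ are nonnegative, so Theorem 5.1 applies to $M^TM$. With $p$ and $W_r$ as in that theorem,

$$\sum_{k\le r}\sigma_k^{2p+1}v_ku_k^T=(M_rW_r)\,W_r^T .$$

This is a nonnegative factorization, of inner dimension $r$, of a best rank $r$ approximation to $M(M^TM)^p$.

Theorem 5.1 answers Question 2 up to a power. It does not give the exact characterization requested in [1]. It remains to decide whether the exponent $O(\log(3/\omega))$ can be replaced by an absolute constant for all spectra. By Example 1, such a constant would have to be at least 2.
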